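# UNIVERSAL CONSISTENCY AND MINIMAX RATES IN THE CLASSIFICATION OF COMPONENTS OF A MIXTURE

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** We study classifiers that use one linear index $b\cdot\xi$ of an observation $\xi\in\mathbf R^d$ and are learned from a mixture with varying concentrations. Sugakova's kernel classifier is shown to be strongly consistent for arbitrary distributions of the components. For projections of smoothness $\beta$, we prove that the minimax excess probability of error has the exact order $n^{-\beta/(2\beta+1)}+\sqrt{d\log(en/d)/n}$. Here $n$ is the effective sample size, and the result holds for all concentrations and all $d\le n$. In moderate dimensions the best index can be found faster than the classifier based on it: the exact rate is $(n\log n)^{-\beta/(2\beta+1)}$.

2020 *Mathematics Subject Classification.* Primary 62H30; Secondary 62G07, 62C20.

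*Key words and phrases.* Mixture with varying concentrations, linear index, universal consistency, minimax rate.

## 1. INTRODUCTION

A classifier often has to be learned from a sample whose members carry no class labels. One model for this situation is the mixture with varying concentrations. There are $M\ge2$ classes with unknown distributions $H_1,\dots,H_M$ on $\mathbf R^d$, and one observes independent vectors $\xi_1,\dots,\xi_N$ with
$$\mathsf P\{\xi_j\in A\}=\sum_{k=1}^M w_{j,N}^kH_k(A).$$
The probability vectors $w_j=(w_{j,N}^k)_{k\le M}$ are known. Labelled samples correspond to concentrations equal to 0 or 1.

A classifier is easier to interpret if it depends on $\xi$ only through an index $b\cdot\xi$. Sugakova [1] chooses $b$ by minimizing a kernel estimator of the Bayes error of the index. She shows that the mean error of the resulting classifier converges to the least error $L^*$ attainable with a linear index. Her theorem requires densities with bounded partial derivatives, a bounded kernel satisfying a moment condition and a Vapnik–Chervonenkis condition, bounded weight coefficients, and a bandwidth with $N^{1/4}\sigma_N\to\infty$. The rate of convergence is left open.

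Empirical Bayes classifiers for this model, without a choice of direction, are studied in [2, 3]. In particular, [3] gives a limit law for the error when $d=1$, $M=2$, and the smooth densities are fixed. For labelled data, choosing a projection by its estimated error goes back at least to [4]. Risk bounds for learning from unlabelled samples with known proportions are given in [5, 6] in terms of the complexity of a fixed class of rules. They do not directly cover the class of all index rules, whose Vapnik–Chervonenkis dimension is infinite. The rate $n^{-\beta/(2\beta+1)}$ is classical in univariate classification [7]. For single-index regression, see [8, 9].

We strengthen the theorem of [1] in three ways.

- Theorem 3.1 removes all assumptions on the components for the usual continuous kernels, and all regularity assumptions on the kernel when the components have densities. With bounded weight coefficients, it replaces $N^{1/4}\sigma_N\to\infty$ by the unimprovable condition $N\sigma_N\to\infty$ and gives almost sure convergence.
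- Theorem 3.2 determines the minimax rate up to constants, jointly in the sample size, the dimension, and the concentrations. The Bayes classifier is not assumed to depend on one index.
- Theorem 3.3 determines the minimax rate for the choice of the index, apart from a transitional range of dimensions.

Several ideas are borrowed. The approximation of kernels in Lemma 3.1 follows the $L_1$ theory of [10]. The rate $(n\log n)^{-\beta/(2\beta+1)}$ is known for estimating an $L_1$ norm in Gaussian white noise [11, 12], and a similar gain is known for the Bayes error of discrete distributions [13]. From [11, 12] we take bias reduction by approximation and the use of priors with equal moments. Our bias correction inverts the heat equation on bounded frequencies, an idea of Kolmogorov developed in [14]. Periodic functions of a Gaussian projection are familiar hard examples in learning theory; see [15].

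## 2. SETTING OF THE PROBLEM

The individual to be classified belongs to class $k$ with a known probability $p_k>0$. A measurable classifier $G\colon\mathbf R^d\to\{1,\dots,M\}$ has the probability of error
$$L(G)=1-\sum_kp_kH_k\{G=k\}.$$
For a unit vector $b$, write $L(b,g)$ for the error of $x\mapsto g(b\cdot x)$, and put
$$L^*(b)=\inf_gL(b,g),\qquad L^*=\inf_bL^*(b).$$
Let $U_{k,b}$ be the image of $H_k$ under $x\mapsto b\cdot x$. We write $|y|$ for the Euclidean norm and $\max y$ for the largest coordinate of a vector $y$.

Assume that the Gram matrix $\Gamma_N=N^{-1}\sum_jw_jw_j^T$ is nonsingular. The *effective sample size* is
$$n=N\lambda_{\min}(\Gamma_N)\le N.$$
The weight coefficients of [1] are $(a_{j,N}^k)_{k\le M}=\Gamma_N^{-1}w_j$. Put
$$\mathbf a_j=N^{-1}(p_ka_{j,N}^k)_{k\le M},\qquad A_N=\sum_j|\mathbf a_j|.$$
Since $|w_j|\le1$ and $N^{-2}\sum_{j,k}(a^k_{j,N})^2=\operatorname{tr}(N\Gamma_N)^{-1}\in[1/n,M/n]$, we have
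$$|\mathbf a_j|\le\frac1n,\qquad\sum_j|\mathbf a_j|^2\le\frac Mn.\tag{1}$$
If $|a_{j,N}^k|\le\tilde a$, as assumed in [1], then $A_N\le\tilde a$ and $n\ge N/(M\tilde a^2)$.

Given a kernel $K$ and a bandwidth $\sigma=\sigma_N$, set $K_\sigma(x)=\sigma^{-1}K(x/\sigma)$ and
$$\hat f_b(x)=\sum_j\mathbf a_jK_\sigma(x-b\cdot\xi_j),\qquad f_b=\mathsf E\hat f_b=(p_kK_\sigma*U_{k,b})_{k\le M},$$
$$\hat L(b)=1-\int\max\hat f_b(x)\,dx,\qquad L_\sigma(b)=1-\int\max f_b(x)\,dx.$$
Let $\hat g_b(x)$ be the first index of a largest coordinate of $\hat f_b(x)$. Let $\hat b$ be a measurable minimizer of the continuous function $\hat L$ over a closed subset $\mathcal B$ of the unit sphere. The conditional probability of error of the resulting classifier is
$$L_N=L(\hat b,\hat g_{\hat b}).$$
The classifier of [1] is obtained when $\mathcal B$ is the whole sphere.

If the $U_{k,b}$ have densities $u_{k,b}$, put $u_b=(p_ku_{k,b})_{k\le M}$. Then $L^*(b)=1-\int\max u_b$, and comparison of the integrands gives
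$$|\hat L(b)-L^*(b)|\le\|\hat f_b-u_b\|_1,\qquad L(b,\hat g_b)-L^*(b)\le2\|\hat f_b-u_b\|_1.\tag{2}$$
Consequently,
$$L_N\le\inf_{b\in\mathcal B}L^*(b)+4\sup_{b\in\mathcal B}\|\hat f_b-u_b\|_1.\tag{3}$$

## 3. MAIN RESULTS

In the first theorem, $d$ and $H_1,\dots,H_M$ are fixed, $\mathcal B$ is the whole sphere, and $K$ is a probability density. The conditions are as follows.

(i) $\sigma_N\to0$ and $n\sigma_N\to\infty$.

(ii) $\sup_NA_N<\infty$.

(iii) At least one of the following holds:

- (a) the $H_k$ are absolutely continuous;
- (b) $K$ is continuous, $K(0)>0$, and $\int\sup_{|t|\le1}K(x+t)\,dx<\infty$.

Alternative (b) covers the Gaussian and Epanechnikov kernels and places no restriction on the components.

**Theorem 3.1.** *Under (i)–(iii), for every $\varepsilon>0$ there is $c=c(\varepsilon,K,M)>0$ such that*
$$\mathsf P\{L_N-L^*>\varepsilon\}\le e^{-cn}$$
*for all sufficiently large $N$.*

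**Corollary 3.1.** *Under (i)–(iii), $\mathsf EL_N\to L^*$. If also $n/\log N\to\infty$, then $L_N\to L^*$ almost surely. Both conclusions hold, in particular, if (iii) holds, the $a^k_{j,N}$ are bounded, $\sigma_N\to0$, and $N\sigma_N\to\infty$.*

*Remark 3.1.* The condition $N\sigma_N\to\infty$ cannot be weakened. Suppose that $K$ vanishes outside $[-1,1]$ and $N\sigma_N\le C$ along a subsequence. Then $\hat g_b=1$ outside a set of length $2C$. For Gaussian components with covariance $s^2I$, this gives $L_N\ge1-p_1-2C/s$. Taking $s$ large, and then the means far apart on a line, makes $L^*$ smaller than this bound.

To state the rates, fix $\beta>0$ and put $r=\lfloor\beta\rfloor+1$, $\omega(x)=(1+|x|)^{-4}$, and $\Delta_tu=u(\cdot+t)-u$. Let $\mathcal H$ be the class of all $(H_1,\dots,H_M)$ for which every $U_{k,b}$ has a density satisfying

(iv) $u_{k,b}\le B\omega$, and $\|\Delta_t^ru_{k,b}\|_1\le B|t|^\beta$ for all $t$.

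We assume $B\ge B_0$, where $B_0$ is a sufficiently large constant depending only on $\beta$. For this class we use the standard higher-order kernel
$$K(x)=\sum_{i=1}^r(-1)^{i+1}\binom ri\frac1iK_0\Big(\frac xi\Big),\tag{4}$$
where $K_0$ is a fixed $C^\infty$ probability density supported in $[-1/r,1/r]$. In statements about $\mathcal H$, constants may depend on $\beta,B,M,p_1,\dots,p_M$, and $K_0$. They do not depend on $N$, $d$, or the concentrations. Put
$$\psi=\psi(n,d)=n^{-\beta/(2\beta+1)}+\sqrt{\frac{d\log(en/d)}n}.$$
For $\delta\le1$, the sphere has a $\delta$-net of at most $(3/\delta)^d$ points. All nets below are chosen with this property.

**Theorem 3.2.** *Let $1\le d\le n$. Take the kernel (4), $\sigma=\min(1,\psi^{1/\beta})$, and a $\sigma^{\beta+1}$-net $\mathcal B$. Then*
$$c\psi\le\inf_{\hat G}\sup_{\mathcal H}\big(\mathsf EL(\hat G)-L^*\big)\le\sup_{\mathcal H}\big(\mathsf EL_N-L^*\big)\le C\psi.$$
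*The infimum is over all classifiers constructed from the sample, whether or not they use an index. If $\mathcal B$ is the whole sphere, the upper bound holds with $C(\psi+\sqrt{d\log N/n})$ in place of $C\psi$.*

Thus minimization over the whole sphere is also optimal if the weight coefficients are bounded and $d\le N^\gamma$ for a fixed $\gamma<1$.

The quality of an estimated index $\tilde b$ itself is measured by $L^*(\tilde b)-L^*$. Define
$$\mathcal R=\inf_{\tilde b}\sup_{\mathcal H}\big(\mathsf EL^*(\tilde b)-L^*\big).$$

**Theorem 3.3.** *Let $0<\gamma<1/(2\beta+1)$. For $n\ge n_0$,*
$$\mathcal R\asymp\begin{cases}(n\log n)^{-\beta/(2\beta+1)},&2\le d\le n^\gamma,\\[2pt] \sqrt{d\log(en/d)/n},&n^{1/(2\beta+1)}\le d\le n.\end{cases}$$
*Here $n_0$ and the implied constants may also depend on $\gamma$.*

The proofs rest on seven lemmas and on McDiarmid's bounded differences inequality. In view of (1), this inequality and its usual maximal form read as follows.

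**Theorem 3.4** ([16]). *Suppose that each of the statistics $T_1,\dots,T_Q$ changes by at most $\Lambda|\mathbf a_j|$ when only $\xi_j$ is changed. Then, for $t>0$,*
$$\mathsf P\{T_i-\mathsf ET_i\ge t\}\le e^{-2nt^2/(M\Lambda^2)},\qquad\mathsf E\max_i|T_i-\mathsf ET_i|\le\Lambda\sqrt{\frac{M\log(2Q)}{2n}}.$$

We use the translation invariant norms $\|f\|_{[s]}=\int\sup_{|t|\le s}|f(x+t)|\,dx$. Put $\iota=0$ when working under (iii)(a), and $\iota=1$ when working under (iii)(b). Note that $\|K_\sigma\|_{[\iota\sigma]}=\|K\|_{[\iota]}<\infty$.

**Lemma 3.1.** *Assume (i)–(iii) and let $Z_N=\sup_b\|\hat f_b-f_b\|_{[\iota\sigma]}$. For every $\varepsilon>0$ there is $c=c(\varepsilon,K,M)>0$ such that $\mathsf P\{Z_N>\varepsilon\}\le e^{-cn}$ for large $N$.*

*Proof of Lemma 3.1.* Theorem 3.4 applies to $Z_N$ with $\Lambda=2\|K\|_{[\iota]}$, so it suffices to show that $\mathsf EZ_N\to0$.

Truncation and mollification approximate $K$ in $\|\cdot\|_{[\iota]}$ by smooth compactly supported functions $\tilde K$. Replacing $K$ by $\tilde K$ changes $Z_N$ by at most $2A_N\|K-\tilde K\|_{[\iota]}$. Next, insert the factors $1\{|\xi_j|\le R\}$ in the estimator and in its expectation. This changes $\mathsf EZ_N$ by at most $2A_N\|\tilde K\|_{[\iota]}\max_kH_k\{|x|>R\}$. By (ii), both changes can be made uniformly small.

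It remains to prove that $\mathsf E\sup_b\|Y_b\|_{[\sigma]}\to0$ for fixed $\tilde K$ and $R$, where $Y_b$ is the sum
$$\sum_j\mathbf a_j\tilde K_\sigma(\cdot-b\cdot\xi_j)1\{|\xi_j|\le R\}$$
minus its expectation. For $\sigma\le1$, all the $Y_b$ are supported in a fixed interval. Therefore
$$\|Y_b\|_{[\sigma]}\le\|Y_b\|_1+2\sigma\|Y_b'\|_1\le C(\|Y_b\|_2+\sigma\|Y_b'\|_2).$$
Independence and (1) give $\mathsf E\|Y_b\|_{[\sigma]}\le C(n\sigma)^{-1/2}$. Moreover, $\|Y_b-Y_{b'}\|_{[\sigma]}\le CA_NR|b-b'|/\sigma$. Applying Theorem 3.4 on a $\sigma^2$-net, we obtain
$$\mathsf E\sup_b\|Y_b\|_{[\sigma]}\le C\Big((n\sigma)^{-1/2}+\sqrt{d\log(e/\sigma)/n}+\sigma\Big)\to0.\qquad\square$$

For singular components, $L_\sigma(b)$ need not converge to $L^*(b)$ uniformly in $b$. For example, two equiprobable classes concentrated at two distinct points of the plane give $\sup_b(L_\sigma(b)-L^*(b))=1/2$ for every $\sigma$. The uniform approximation used in [1] is thus unavailable, and the next two lemmas replace it.

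**Lemma 3.2.** *If $K$ is a probability density, then for every $b$ we have $L_\sigma(b)\ge L^*(b)$, and $L_\sigma(b)\to L^*(b)$ as $\sigma\to0$.*

*Proof of Lemma 3.2.* For a Borel map $\varphi$ from $\mathbf R$ to the simplex of probability vectors, put
$$Q(\varphi)=\sum_kp_k\int\varphi_k\,dU_{k,b},\qquad\varphi^\sigma(y)=\int\varphi(y+\sigma s)K(s)\,ds.$$
Then $1-L^*(b)=\sup_\varphi Q(\varphi)$ and $1-L_\sigma(b)=\sup_\varphi Q(\varphi^\sigma)$. The inequality follows because $\varphi^\sigma$ also takes values in the simplex.

The first supremum can be restricted to continuous $\varphi$: approximate in $L_1(\sum_kU_{k,b})$ and project onto the simplex. For continuous $\varphi$, dominated convergence gives $Q(\varphi^\sigma)\to Q(\varphi)$. $\square$

**Lemma 3.3.** *Assume (iii)(b). For every $\varepsilon>0$ there is $C_\varepsilon=C(\varepsilon,K,M)$ such that, for all components, all $b$ and $\sigma$, and every sample,*
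$$L(b,\hat g_b)-L^*(b)\le\varepsilon+C_\varepsilon\big(L_\sigma(b)-L^*(b)+\|\hat f_b-f_b\|_{[\sigma]}\big).$$

*Proof of Lemma 3.3.* By scaling, assume $\sigma=1$. Let $P=\sum_kp_kU_{k,b}$ and $\pi_k=d(p_kU_{k,b})/dP$. The measures $\nu_k=(\max_l\pi_l-\pi_k)P$ are nonnegative and have mass at most 1. Put $\rho_k=K*\nu_k$ and $\rho=\min_k\rho_k$. The function $\rho_k$ equals $K*(\max_l\pi_l\,P)$ minus the $k$th coordinate of $f_b$. Hence
$$L(b,\hat g_b)-L^*(b)=\sum_k\nu_k\{\hat g_b=k\},\qquad\int\rho=L_1(b)-L^*(b).$$

Choose $\ell\in(0,1]$ with $K\ge K(0)/2$ on $[-\ell,\ell]$, and partition the line into intervals $I$ of length $\ell$. For any function $f$,
$$\sum_I\sup_I|f|\le\ell^{-1}\|f\|_{[1]}.\tag{5}$$
If $\hat g_b(x)=k$ at some $x\in I$, then
$$\tfrac12K(0)\nu_k(I)\le\rho_k(x)\le\rho(x)+2|\hat f_b(x)-f_b(x)|.$$
Summing over such pairs $(I,k)$ gives
$$L(b,\hat g_b)-L^*(b)\le\frac{2M}{K(0)}\Big(\sum_I\sup_I\rho+\frac2\ell\|\hat f_b-f_b\|_{[1]}\Big).\tag{6}$$

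For $\delta\le\ell$, let $\Omega_\delta(x)=\sup_{|t|\le\delta}|K(x+t)-K(x)|$. For arbitrary points $x_I\in I$,
$$\rho(x_I)\le\frac1\delta\int_{x_I}^{x_I+\delta}\rho+\sum_k\int\Omega_\delta(x_I-y)\,\nu_k(dy).$$
Almost every point lies in at most two of the intervals $[x_I,x_I+\delta]$. Using (5), we get
$$\sum_I\sup_I\rho\le\frac2\delta\int\rho+\frac M\ell\|\Omega_\delta\|_{[1]}.$$
Finally, $\|\Omega_\delta\|_{[1]}\to0$ as $\delta\to0$, by continuity of $K$ and domination by the integrable function $2\sup_{|t|\le2}K(\cdot+t)$. Choose $\delta$ small and substitute in (6). $\square$

**Lemma 3.4.** *Assume (iv), let $K$ be the kernel (4), and let $\sigma\le1$. Then*
$$\|f_b-u_b\|_1\le C\sigma^\beta,\qquad|L^*(b)-L^*(b')|\le C\big(\sigma^\beta+|b-b'|/\sigma\big),\tag{7}$$
$$\mathsf P\{|x-b\cdot\xi_j|\le\sigma\}\le C\sigma\omega(x),\qquad\sum_j\mathsf E|\mathbf a_jK_\sigma(x-b\cdot\xi_j)|^2\le\frac{C_1\omega(x)}{n\sigma},\tag{8}$$
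$$\mathsf E\|\hat f_b-f_b\|_1\le C(n\sigma)^{-1/2}.\tag{9}$$

*Proof of Lemma 3.4.* The identity $u-K_\sigma*u=(-1)^r\int K_0(s)\Delta^r_{-\sigma s}u\,ds$ gives the first bound in (7). The second follows from the first, from
$$\|K_\sigma(\cdot-y)-K_\sigma(\cdot-y')\|_1\le C|y-y'|/\sigma,\tag{10}$$
and from $\int|(b-b')\cdot x|\,H_k(dx)\le C|b-b'|$, which is a consequence of (iv). The bounds (8) follow from (iv) and (1). Since $\int\sqrt\omega<\infty$, integrating the standard deviation gives (9). $\square$

We next construct the bias correction. Fix a real even $C^\infty$ function $\zeta$ on $\mathbf R^M$, supported in the unit ball, with $\zeta(0)=1$. For a symmetric $M\times M$ matrix $V$ with Frobenius norm $|V|$, define a real Schwartz function $\Psi_V$ and a function $\Phi$ by
$$\int e^{it\cdot z}\Psi_V(z)\,dz=\zeta(t)e^{t^TVt/2},\qquad\Phi(y,V)=\int\max(y-z)\,\Psi_V(z)\,dz.$$

**Lemma 3.5.** *Let $D>0$, and let $\bar V$ denote the projection of $V$ onto the ball $\{|V|\le7D\}$. The map $(y,V)\mapsto\Phi(y,\bar V)$ has Lipschitz constant at most $Ce^{7D}$.*

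*Let $Y_j\in\mathbf R^M$ be independent, with $|Y_j|\le\mu\le1$, $\mathsf P\{Y_j\ne0\}\le\mu$, and $\sum_j\mathsf E|Y_j|^2\le D$. Then $Y=\sum_jY_j$ and $V=\sum_jY_jY_j^T$ satisfy*
$$|\mathsf E\Phi(Y,\bar V)-\max\mathsf EY|\le C(1+\mu De^{7D}).$$

*Proof of Lemma 3.5.* Let $\partial$ be a partial derivative in $(z,V)$ of order between 0 and 3. The Fourier transform of $\partial\Psi_V$ is a monomial times $\zeta(t)e^{t^TVt/2}$. Its derivatives in $t$ up to order $M+2$ are bounded by $Ce^{|V|}$, so $\int|z||\partial\Psi_V(z)|\,dz\le Ce^{|V|}$. The integral of $\partial\Psi_V$ is 1 for order zero and 0 otherwise. Since $\max$ is 1-Lipschitz, it follows that
$$|\Phi(y,V)-\max y|\le Ce^{|V|},\qquad|\partial\Phi(y,V)|\le Ce^{|V|}\quad\text{for orders }1,2,3.\tag{11}$$
This proves the first assertion.

The Fourier transform also shows that the derivative of $\Phi$ with respect to $V$ in the direction $aa^T$ is $-\frac12(a\cdot\nabla_y)^2\Phi$. Thus $s\mapsto\Phi(y+sa,V+s^2aa^T)$ has zero second derivative at $s=0$. For $|a|\le1$, Taylor's formula gives
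$$\begin{aligned}\Phi(y+a,V+aa^T)&=\Phi(y,V)+a\cdot\nabla_y\Phi(y,V)+O(e^{|V|}|a|^3),\\ \Phi(y+a,V)&=\Phi(y,V)+a\cdot\nabla_y\Phi(y,V)+O(e^{|V|}|a|^2).\end{aligned}\tag{12}$$

Put $S=\sum_j|Y_j|^2$. Every partial sum of the matrices $Y_jY_j^T$ has norm at most $S$. Also $\mathsf Ee^{2S}\le e^{7D}$, because $e^{2x}\le1+7x$ on $[0,1]$. Following Lindeberg's method, compare consecutive terms of the sequence
$$\mathsf E\Phi\Big(\sum_{i\le j}Y_i+\sum_{i>j}\mathsf EY_i,\ \sum_{i\le j}Y_iY_i^T\Big),\qquad j=0,\dots,N.$$
Use the first line of (12) with $a=Y_j$ and the second with $a=\mathsf EY_j$. The linear terms cancel by independence. Both $\mathsf E|Y_j|^3$ and $|\mathsf EY_j|^2$ are at most $\mu\mathsf E|Y_j|^2$, so
$$|\mathsf E\Phi(Y,V)-\Phi(\mathsf EY,0)|\le C\mu De^{7D}.$$
By (11), $|\Phi(\mathsf EY,0)-\max\mathsf EY|\le C$, and
$$\mathsf E|\Phi(Y,V)-\Phi(Y,\bar V)|\le C\mathsf Ee^S1\{S>7D\}\le C\mathsf Ee^{2S-7D}\le C.\qquad\square$$

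The last two lemmas serve the lower bounds. Put $\alpha=\min_kp_k$ and $\bar p=\max_kp_k$. The matrix $\Gamma_N$ has nonnegative entries, so its largest eigenvalue has a nonnegative eigenvector. Choose a unit eigenvector $v$ for the smallest eigenvalue orthogonal to that vector. Then $\min_kv_k\le0\le\max_kv_k$.

**Lemma 3.6.** *Let $h^0,h^\dagger$ be probability densities with disjoint supports. For a function $F$ with $|F|\le1/2$ and $\int Fh^0=0$, let the components have the densities*
$$h_k=(\alpha/p_k+\alpha v_kF)h^0+(1-\alpha/p_k)h^\dagger.$$
*Then $\xi_j$ has the density*
$$\alpha_j(1+\tau_jF)h^0+(1-\alpha_j)h^\dagger,\qquad0<\alpha_j\le1,\quad|\tau_j|\le1,\quad\sum_j\tau_j^2\le n.\tag{13}$$
*Moreover, there are $\lambda\in[\alpha^2/(2\sqrt M),1]$ and numbers $t_1,\dots,t_M$, with minimum $-1$ and maximum $1$, such that every classifier satisfies*
$$1-L(G)=\lambda\int t_GFh^0+\int p_Gh^\dagger.\tag{14}$$
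*The numbers $\alpha_j,\tau_j,\lambda,t_k$ do not depend on $F$.*

*Proof of Lemma 3.6.* Take $\alpha_j=\alpha\sum_kw_{j,N}^k/p_k\in[\alpha,1]$ and $\tau_j=\alpha(v\cdot w_j)/\alpha_j$. Since $\sum_j(v\cdot w_j)^2=n$, this gives (13).

With $s_k=p_kv_k$, we have $1-L(G)=\alpha\int s_GFh^0+\int p_Gh^\dagger$. Also $\max s_k-\min s_k\ge\max|s_k|\ge\alpha/\sqrt M$. Subtracting a constant from all the $s_k$ does not change the first integral. Centering and rescaling them gives (14), with $\lambda=\alpha(\max s_k-\min s_k)/2$. $\square$

*Remark 3.2.* Let $q$ be the convolution of the uniform density on $[0,1]$ with a fixed $C^\infty$ density supported in $[-1/4,1/4]$. Then $q=1$ on $[1/4,3/4]$, and a variable with density $q$ is uniform modulo 1.

Below, $h^0$ and $h^\dagger$ are products, or averages of two products, of fixed translates of $q$ in one or two coordinates and standard normal densities in the others. They are bounded by an absolute constant times the standard normal density on $\mathbf R^d$. This gives the first part of (iv). Their directional derivatives of any fixed order have $L_1$ norms bounded independently of $d$.

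The second part of (iv) then holds, for $B\ge B_0$, whenever for some $m\ge1$
$$\|\partial_b^i(Fh^0)\|_1\le C(\beta)m^{i-\beta},\qquad i=0,r,\quad|b|=1.\tag{15}$$
Indeed, projection does not increase the $L_1$ norm, $\|\Delta_{tb}^rh\|_1\le\min(2^r\|h\|_1,|t|^r\|\partial_b^rh\|_1)$, and $m^{-\beta}\min(1,|mt|^r)\le|t|^\beta$.

**Lemma 3.7.** *For every integer $D\ge1$ there are probability measures $\pi_+,\pi_-$ on $[-1,1]$ with equal moments up to order $2D$ such that, with absolute constants,*
$$\int|y|\,d\pi_\pm\le\frac CD,\qquad\int|y|\,d\pi_+-\int|y|\,d\pi_-\ge\frac cD.$$

*Proof of Lemma 3.7.* Normalize the Jackson kernel $J(\phi)=c_D(\sin D\phi/\sin\phi)^4$ to be a probability density on $[-\pi/2,\pi/2]$. The ratio of sines is at most $\min(D,\pi/(2|\phi|))$ in absolute value, and it is at least $D/2$ for $|\phi|\le1/D$. Hence $c_D\asymp D^{-3}$, $J(0)\asymp D$, and $\int|\phi|J\le C/D$. Being the square of a Fejér kernel up to a factor, $J=\sum_{|k|\le2D-2}J_ke^{2ik\phi}$ with $J_k\ge0$.

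Let $\pi_\pm$ be the image of $J(\phi)(1\mp\cos6D\phi)\,d\phi$ under $\sin\phi$. For $0\le l\le D$, the function $J\sin^{2l}\phi$ is orthogonal to $\cos6D\phi$. So both measures have mass 1 and the same even moments up to order $2D$. Their odd moments vanish, and $\int|y|\,d\pi_\pm\le2\int|\phi|J$. Finally, $\int_{-\pi/2}^{\pi/2}|\sin\phi|e^{2ik\phi}d\phi=-2/(4k^2-1)$ yields
$$\int|y|\,d(\pi_+-\pi_-)=\sum_k\frac{4J_k}{4(3D+k)^2-1}\ge\frac{J(0)}{25D^2}.\qquad\square$$

*Proof of Theorem 3.1.* Under (iii)(a), let $h_k$ be the density of $H_k$. Continuity of translations in $L_1$ gives
$$\sup_b\|f_b-u_b\|_1\le\sum_kp_k\int K(s)\sup_{|z|\le\sigma|s|}\|h_k(\cdot-z)-h_k\|_1\,ds\to0.$$
The assertion follows from (3) and Lemma 3.1.

Under (iii)(b), Lemma 3.2 shows that $\delta_N=\inf_bL_\sigma(b)-L^*\to0$. Since $|\hat L-L_\sigma|\le Z_N$, the same lemma gives
$$L^*\le L^*(\hat b)\le L_\sigma(\hat b)\le L^*+\delta_N+2Z_N.$$
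Thus smoothing costs little in the selected direction. By Lemma 3.3,
$$L_N-L^*\le\varepsilon/2+(1+C_{\varepsilon/2})(\delta_N+3Z_N),$$
and Lemma 3.1 completes the proof. $\square$

Corollary 3.1 follows from $0\le L_N-L^*\le1$, the Borel–Cantelli lemma, and the observation after (1).

*Proof of Theorem 3.2.* **Upper bounds.** By (7), $\min_{\mathcal B}L^*(b)\le L^*+C\sigma^\beta$. Apply Theorem 3.4 to the statistics $\|\hat f_b-f_b\|_1$, $b\in\mathcal B$. Together with (3), (7), and (9), this gives
$$\mathsf EL_N-L^*\le C\Big(\sigma^\beta+(n\sigma)^{-1/2}+\sqrt{d\log(e/\sigma)/n}\Big).$$
The right-hand side is at most $C\psi$, since $\sigma\ge n^{-1/(2\beta+1)}$ and $\sigma\ge(d/n)^{1/(2\beta)}$.

For the whole sphere, note that $\mathsf E|\xi_j|^2\le Cd$ by (iv), so $\sum_j|\mathbf a_j|\mathsf E|\xi_j|\le C\sqrt{Nd/n}\le C\sqrt N$. By (10) and $\sigma\ge1/N$, restricting $b$ to an $N^{-2}$-net changes $\mathsf E\sup_b\|\hat f_b-f_b\|_1$ by at most $CN^{-1/2}\le C\psi$. Theorem 3.4 on this net gives the stated bound.

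**Reduction for the lower bound.** Write $x=(x_1,x')$. In Lemma 3.6, let $h^0$ be $q(x_1)$ times the standard normal density of $x'$, and let $h^\dagger$ be its translate by 10 in the first coordinate. Put
$$\mathcal E_F(G)=\int(|F|-t_GF)h^0\ge0.$$
Suppose that $F$ is a function of an index. Suppose also that this index is below some threshold with $h^0$-probability at least $1-\eta$, and above it with $h^\dagger$-probability at least $1-\eta$. Consider the index classifier with $t_GF=|F|$ below the threshold and $p_G=\bar p$ above it. Comparison with this classifier in (14) shows that every $G$ satisfies
$$L(G)-L^*\ge\lambda\mathcal E_F(G)-2\eta.\tag{16}$$

**The first term of $\psi$.** We use Assouad's method [17]. Fix a nonzero $C^\infty$ function $\chi$ supported in $(0,1)$, with $|\chi|\le1$ and $\int\chi=0$. Divide $[1/4,3/4]$ into $m$ equal intervals $I_i$, and let $\chi_i$ be $\chi$ transferred to $I_i$ by an affine change of the argument. Then $\int|\chi_i|=\kappa/m$ with a fixed $\kappa>0$. Write $\chi_\theta=\sum_i\theta_i\chi_i$.

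Take $m=\lceil n^{1/(2\beta+1)}\rceil$, $\varepsilon=m^{-\beta}/2$, and $F=\chi_\theta(x_1)$ with $\theta\in\{\pm\varepsilon\}^m$. Then (15) holds, $\eta=0$, and
$$\mathcal E_F(G)=\varepsilon\sum_i\Big(\frac\kappa m-\operatorname{sign}\theta_i\int t_G\chi_i(x_1)h^0\Big).$$
Suppose two vectors $\theta$ differ in one coordinate. Bounding the Kullback divergence of each observation by its $\chi^2$ divergence, we see from (13) that the divergence between the laws of the samples is at most $4n\varepsilon^2/m\le1$. By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$. Each integral in the last display is at most $\kappa/m$ in absolute value. Hence the average of $\mathsf E\mathcal E_F(\hat G)$ over $\theta$ is at least $\varepsilon\kappa(1-2^{-1/2})$.

By (16), this gives the lower bound $cn^{-\beta/(2\beta+1)}$. For $d=1$, this is already of order $\psi$.

**The second term of $\psi$.** Let $d\ge2$ and $s=n/d\ge1$. For constants $m_0\ge1024$ and $c_1>0$, put
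$$m=\lceil m_0s^{1/(4\beta)}\rceil,\qquad\varepsilon=c_1m_0^{-\beta}\sqrt{\log(es)/s}.$$
Let $\mathcal Z$ be a maximal 2-separated subset of the ball of radius $\sqrt m$ centered at zero in $\mathbf R^{d-1}$. Comparison of volumes gives
$$|\mathcal Z|\ge(\sqrt m/2)^{d-1}\ge(16s^{1/(8\beta)})^{d-1}.$$
Since $\log(es)\le2\sqrt s$, we can choose $c_1$ depending only on $\beta$ so that
$$\varepsilon\le m^{-\beta}/2,\qquad n\varepsilon^2\le\tfrac14\log|\mathcal Z|.\tag{17}$$

Consider the functions $F_z(x)=\varepsilon\cos(2\pi mx_1+z\cdot x')$, $z\in\mathcal Z$. They satisfy (15). As $x_1$ is uniform modulo 1 under $h^0$,
$$\int F_zh^0=0,\qquad\int|F_z|h^0=\frac{2\varepsilon}\pi,\qquad\int F_zF_{z'}h^0=\frac{\varepsilon^2}2e^{-|z-z'|^2/2}.$$
For $z\ne z'$ and any $G$, the Cauchy–Schwarz inequality now gives
$$\mathcal E_{F_z}(G)+\mathcal E_{F_{z'}}(G)\ge\varepsilon\Big(\frac4\pi-\sqrt{1+e^{-2}}\Big)\ge\frac\varepsilon5.$$

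By (13), the Kullback divergence of the law of the sample under $F_z$ from its law under $F=0$ is at most $n\varepsilon^2$. By Fano's inequality [17], any estimator of a uniformly distributed $z\in\mathcal Z$ is wrong with probability at least
$$1-\frac{n\varepsilon^2+\log2}{\log|\mathcal Z|}\ge\frac12.$$
Apply this to a minimizer of $z\mapsto\mathcal E_{F_z}(\hat G)$. When the minimizer is wrong, the value at the true $z$ is at least $\varepsilon/10$. So the average of $\mathsf E\mathcal E_{F_z}(\hat G)$ is at least $\varepsilon/20$.

The function $F_z$ depends on the index $x_1+z\cdot x'/(2\pi m)$, whose Gaussian part has variance at most $1/m$. The threshold 5 therefore gives $\eta\le e^{-m}$. Since $\varepsilon\ge c_1m^{-3\beta}$, a sufficiently large constant $m_0$ ensures $2\eta\le\lambda\varepsilon/40$. Now (16) gives the lower bound $\lambda\varepsilon/40=c\sqrt{d\log(en/d)/n}$. $\square$

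*Proof of Theorem 3.3.* **Upper bound for $d\le n^\gamma$.** Put
$$\sigma=(n\log n)^{-1/(2\beta+1)},\qquad R=(n\sigma)^{1/5},\qquad D=\delta\log n,\qquad T(x)=\sqrt{\frac{Dn\sigma}{C_1\omega(x)}},$$
where $C_1$ is the constant in (8) and $\delta\le1$ is a small positive constant. For $|x|\le R$, let $Y_j=T(x)\mathbf a_jK_\sigma(x-b\cdot\xi_j)$. Form $Y_b(x)$ and $\bar V_b(x)$ from these vectors as in Lemma 3.5, and define
$$\tilde L(b)=1-\int_{-R}^R\frac{\Phi(Y_b(x),\bar V_b(x))}{T(x)}\,dx.$$
Let $\tilde b$ minimize $\tilde L$ over a $\sigma^{\beta+1}$-net $\mathcal B$.

By (1) and (8),
$$|Y_j|\le C(n\sigma)^{-1/10}\sqrt{\log n},\qquad\mathsf P\{Y_j\ne0\}\le C\sigma,\qquad\sum_j\mathsf E|Y_j|^2\le D.$$
For large $n$, Lemma 3.5 thus applies with $\mu=n^{-c}$, where $c>0$ depends only on $\beta$. If $\delta$ is small, then $\mu De^{7D}\le1$ for large $n$. Since $\mathsf EY_b(x)=T(x)f_b(x)$, Lemma 3.5, (7), and (iv) give
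$$|\mathsf E\tilde L(b)-L^*(b)|\le C\Big(\int\frac{dx}{T(x)}+\sigma^\beta+R^{-3}\Big)\le C\sigma^\beta.$$
Here we used $(n\sigma\log n)^{-1/2}=\sigma^\beta$ and $R^{-3}=(n\sigma)^{-3/5}$.

A change of $\xi_j$ affects the integrand in $\tilde L(b)$ only on a set of length at most $4\sigma$. On that set, both $Y_b(x)$ and $V_b(x)$ change by at most $CT(x)|\mathbf a_j|/\sigma$. By the Lipschitz bound of Lemma 3.5, Theorem 3.4 applies with $\Lambda=Ce^{7D}=Cn^{7\delta}$. Hence
$$\mathsf E\max_{b\in\mathcal B}|\tilde L(b)-\mathsf E\tilde L(b)|\le Cn^{7\delta}\sqrt{d\log n/n}.$$
As $(1-\gamma)/2>\beta/(2\beta+1)$, this is at most $C\sigma^\beta$ if $\delta$ is small enough. Finally, (7) yields
$$\mathsf EL^*(\tilde b)-L^*\le C\sigma^\beta+2\mathsf E\max_{b\in\mathcal B}|\tilde L(b)-L^*(b)|\le C\sigma^\beta.$$

**Lower bound for $d\ge2$.** We construct two competing indices whose qualities differ, although the sample does not reveal which one is better. Let $h^1$ and $h^2$ be $q(x_1)q(x_2+2)$ and $q(x_1+2)q(x_2)$, each multiplied by the standard normal density of the remaining coordinates. In Lemma 3.6, take $h^0=(h^1+h^2)/2$, let $h^\dagger$ be its translate by $(10,10,0,\dots,0)$, and let $F=\chi_\theta(x_1)+\chi_{\theta'}(x_2)$. Then
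$$Fh^0=\tfrac12\chi_\theta(x_1)h^1+\tfrac12\chi_{\theta'}(x_2)h^2.$$
Write $|\theta|_*=m^{-1}\sum_i|\theta_i|$. The second summand integrates to zero against any bounded function of $x_1$. Using the index $x_1$ in (14), we get
$$1-L^*\ge\bar p+\lambda\kappa|\theta|_*/2.$$

Now let $|b_1|\le2^{-1/2}$. Under $h^1$, we have $b\cdot x=b_1x_1+S$ with $S$ independent of $x_1$. Either $|b_2|\ge1/2$ or $|(b_3,\dots,b_d)|\ge1/2$, so the derivative of the density of $S$ has $L_1$ norm at most $C$. Therefore $y\mapsto\mathsf Et_{g(b_1y+S)}$ is $C$-Lipschitz for every $g$. Since $\int\chi_i=0$,
$$\Big|\int t_{g(b\cdot x)}\chi_\theta(x_1)h^1\Big|\le C|\theta|_*/m.$$
The corresponding integral with $\chi_{\theta'}(x_2)h^2$ is at most $\kappa|\theta'|_*$. By (14),
$$L^*(b)-L^*\ge\frac\lambda2\big((\kappa-C/m)|\theta|_*-\kappa|\theta'|_*\big).\tag{18}$$
If $|b_1|>2^{-1/2}$, then $|b_2|\le2^{-1/2}$, and (18) holds with $\theta$ and $\theta'$ interchanged.

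Choose
$$D=\lceil\log n\rceil,\qquad m=\lceil(e^5nD)^{1/(2\beta+1)}\rceil,\qquad\varepsilon=Dm^{-\beta}.$$
Define two priors under which all coordinates of $\theta,\theta'$ are independent. Under the first, $\theta_i/\varepsilon\sim\pi_+$ and $\theta_i'/\varepsilon\sim\pi_-$. Under the second, $\pi_+$ and $\pi_-$ are interchanged. For large $n$ we have $|F|\le2\varepsilon\le1/2$.

The standard deviations of $|\theta|_*$ and $|\theta'|_*$ are at most $\varepsilon/\sqrt m=o(m^{-\beta})$. By Lemma 3.7 and Chebyshev's inequality, the first prior gives probability $1-o(1)$ to the event
$$|\theta|_*+|\theta'|_*\le Cm^{-\beta},\qquad|\theta|_*-|\theta'|_*\ge cm^{-\beta},$$
with absolute constants. On this event (15) holds, so the components belong to $\mathcal H$. Also, by (18), every $b$ with $|b_1|\le2^{-1/2}$ has $L^*(b)-L^*\ge c'm^{-\beta}$. The symmetric statement holds under the second prior for every other $b$. As $m^{-\beta}\asymp(n\log n)^{-\beta/(2\beta+1)}$, it remains to show that the total variation distance between the two marginal laws of the sample tends to zero.

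Consider the $2m$ cells $\operatorname{supp}h^1\cap\{x_1\in I_i\}$ and $\operatorname{supp}h^2\cap\{x_2\in I_i\}$. By (13), $\xi_j$ falls in a given cell with probability $\alpha_j/(4m)\le1/m$, whatever $\theta,\theta'$ are. Its density outside the cells does not depend on these parameters. Conditionally on the allocation of observations to cells, the data in different cells are independent under either prior.

Take a cell of the first kind, and let $\mathcal J$ be the set of its observations. Their conditional likelihood ratio relative to $\theta_i=0$ is
$$\prod_{j\in\mathcal J}\big(1+\theta_i\tau_j\chi_i(\xi_j^1)\big),$$
where $\xi_j^1$ is the first coordinate of $\xi_j$. Under $\theta_i=0$, the variables $\chi_i(\xi_j^1)$ are independent, centered, and bounded by 1. Expand the product and average over the two priors. By orthogonality and the equality of moments, the squared $L_2$ distance between the two averages is at most
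$$4\sum_{E\subset\mathcal J,\ |E|>D}\varepsilon^{2|E|}\prod_{j\in E}\tau_j^2.$$
We have $\sum_j\tau_j^2\le n$ and $\varepsilon^2n/m\le e^{-5}D$. The expectation of the last expression over the allocation is therefore at most
$$4\sum_{l>D}\frac{(\varepsilon^2n/m)^l}{l!}\le4\sum_{l>D}e^{-4l}\le4n^{-4}.$$
The same holds for cells of the second kind. Each cell thus contributes at most $n^{-2}$ to the total variation distance, and the sum is at most $2mn^{-2}\to0$.

**The range $n^{1/(2\beta+1)}\le d\le n$.** The function $d\log(en/d)$ increases in $d$ on $[1,n]$. In this range, the second term of $\psi$ is therefore at least $c\sqrt{\log n}$ times the first. The upper bound follows from $L^*(\hat b)\le L_N$ and Theorem 3.2.

For the lower bound, take any estimator $\tilde b$ and add an independent sample with the same concentrations. The combined sample has effective size $2n$. Compute $\tilde b$ from the first sample, and compute $\hat g_{\tilde b}$ from the second with $\sigma=n^{-1/(2\beta+1)}$. By (2), (7), and (9), the resulting classifier has mean error at most $\mathsf EL^*(\tilde b)+Cn^{-\beta/(2\beta+1)}$. Theorem 3.2 for the combined sample gives
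$$\mathcal R\ge c\psi(2n,d)-Cn^{-\beta/(2\beta+1)}\ge c'\sqrt{d\log(en/d)/n}$$
for large $n$. $\square$

## 4. CONCLUDING REMARKS

The classifier of [1] is consistent without any regularity of the components, and with a suitable kernel, bandwidth, and net of directions it is minimax over $\mathcal H$. The concentrations enter the minimax rates only through $N\lambda_{\min}(\Gamma_N)$. In moderate dimensions, finding the best index is easier than learning its classifier by exactly the factor $(\log n)^{\beta/(2\beta+1)}$, and this advantage is absent when $d\ge n^{1/(2\beta+1)}$.

We have not determined the logarithmic factor in $\mathcal R$ for dimensions $d=n^{1/(2\beta+1)-o(1)}$ below this threshold. The tuning in Theorem 3.2 uses $\beta$, and that in Theorem 3.3 uses $\beta$ and $B$. We make no claim of computational efficiency for large $d$.
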